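# Coefficient Regularization with Indefinite Kernels When the Marginals Converge Only Along a Subsequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We study least squares regression with an indefinite kernel and coefficient regularization when only $n$ of the $T$ sampling marginals, at unknown positions, approach the test marginal. The other marginals are arbitrary, but every output follows the correct conditional law. The worst-case mean squared error of the optimally tuned algorithm has exact order $\min\{1,Tn^{-3/2}\}$ under a second moment hypothesis, and $\min\{1,\sqrt T/n\}$ under a conditional second moment hypothesis. No linear estimator does better, so correctly labelled extra data can destroy consistency. Nonlinear estimators do better: under the two hypotheses, uniform consistency is possible if and only if $n\gg\sqrt{T\log T}$ and $n\gg\log^2T$, respectively.***

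**Keywords:** Indefinite Kernel; Coefficient Regularization; Non-Identical Sampling; Unbounded Hypothesis; Minimax Rates

## 1. Introduction

This paper asks how many of the marginals in a non-identical sample must be close to the test distribution for coefficient-based regression to work.

Let $(X,d)$ be a compact metric space. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$, conditional laws $\rho(\cdot|x)$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We observe independent pairs $z_t=(x_t,y_t)\sim\rho^{(t)}$, $t\in[T]=\{1,\dots,T\}$. Each $\rho^{(t)}$ has the conditional laws $\rho(\cdot|x)$ and its own marginal $\rho_X^{(t)}$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

For a continuous kernel $K$, which need not be symmetric or positive semi-definite, put $f_\alpha=\sum_{t=1}^T\alpha_tK(\cdot,x_t)$. The coefficient regularization algorithm is

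$$f_{z,\lambda}=f_{\alpha_z},\qquad \alpha_z=\arg\min_{\alpha\in\mathbb R^T}\Big\{\frac1T\sum_{t=1}^T(f_\alpha(x_t)-y_t)^2+\lambda T\sum_{t=1}^T\alpha_t^2\Big\}.\tag{1.1}$$

Its natural approximation space is the reproducing kernel Hilbert space (RKHS) $\mathcal H_{\tilde K}$ of

$$\tilde K(x,x')=\int_XK(x,u)K(x',u)\,d\rho_X(u).$$

For i.i.d. samples, (1.1) was analysed by Sun and Wu [3]. Guo and Shi [4] obtained optimal rates under an additional condition on the singular expansion of $K$, and Rudi and Rosasco [5] treated centres drawn independently of the data. Marginals converging in the dual of a Hölder space appear in [6, 7]. Cai [2] studied (1.1) for exponentially convergent marginals, assuming bounds on all conditional moments of the output. Chang and Luo [1] reduced this to one unconditional second moment.

In [1, 2] the inputs also serve as centres, and the authors handle this through an intermediate kernel built from the average of the marginals. It is close to $\tilde K$ because the whole sequence converges. We ask what happens if only an unknown subsequence converges, with $n$ of its terms among the first $T$.

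The closest results suggest that little should be lost. For a fixed RKHS, sub-Gaussian noise and a likelihood ratio bounded by $B$, Ma, Pathak and Wainwright [8] show that ridge regression has effective sample size $T/B$, up to a logarithm. With $B=T/n$, this is $n$. In noiseless classification, Larsen, Pabbaraju and Shetty [9] show that the optimal rate survives the oblivious addition of any number of correctly labelled points.

Here the answer is different, because $\mathcal H_{\tilde K}$ itself depends on the unknown $\rho_X$. The effective sample size of (1.1) is $T/B^2$ when conditional second moments are bounded, and $T/B^3$ in the setting of [1]. We also determine how large $n$ must be for any method to succeed.

## 2. Assumption and Main Results

Fix $0\le s\le1$, $C_1\ge0$ and $L\ge2$. The space $C^s(X)$ consists of the continuous functions with finite norm $\|f\|_\infty+|f|_{C^s}$, where $|f|_{C^s}=\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $C_1$ and $L$.

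**Definition 1.** The sample has *$n$ relevant terms*, $1\le n\le T$, if there is a set $G\subset[T]$ with $|G|=n$ and

$$\sum_{t\in G}\big\|\rho_X^{(t)}-\rho_X\big\|_{(C^s(X))^*}\le C_1.\tag{2.1}$$

Exponential convergence along a subsequence gives (2.1). The setting of [1, 2] corresponds to $n=T$.

We normalize the bounds on the kernel, the regression function and the output to one. The kernel condition is

$$|K|\le1,\qquad |K(\cdot,u)|_{C^s}\le L,\qquad |K(u,\cdot)|_{C^s}\le L\qquad(u\in X).\tag{2.2}$$

For $s=0$, every continuous kernel bounded by one satisfies it. The regularity condition is that $f_\rho$ lies in the unit ball of $\mathcal H_{\tilde K}$:

$$f_\rho(x)=\int_XK(x,u)g(u)\,d\rho_X(u)\quad\text{for all }x\in X,\qquad\|g\|_\rho\le1.\tag{2.3}$$

In particular, $|f_\rho|\le1$. We compare two hypotheses on the output.

**Unbounded hypothesis (U):** $\int y^2\,d\rho^{(t)}\le1$ for all $t\in[T]$.

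**Conditional hypothesis (V):** $\int y^2\,d\rho(y|x)\le1$ for all $x\in X$.

Hypothesis (U) is that of [1], imposed on each $\rho^{(t)}$, which is how it is used there. Hypothesis (V) implies (U) and, up to scaling, follows from the moment hypothesis of [2].

For $\mathsf H\in\{\mathrm U,\mathrm V\}$, define

$$\mathcal R^{\rm all}_{\mathsf H}(n,T)=\sup_{X,K}\ \inf_{\hat f}\ \sup\ E\|\hat f-f_\rho\|_\rho^2 .$$

The outer supremum is subject to (2.2). The inner one is over all distributions satisfying (2.1), (2.3) and $\mathsf H$. The estimator knows $X,K,n,T$ and the fixed constants, but not $G$ or $\rho_X$.

Define $\mathcal R^{\rm lin}_{\mathsf H}$ by allowing only linear estimators $\hat f(x)=\sum_tw_t(x;x_1,\dots,x_T)y_t$. Define $\mathcal R^{\rm coef}_{\mathsf H}$ by allowing only (1.1) with a deterministic $\lambda>0$. Then $\mathcal R^{\rm all}_{\mathsf H}\le\mathcal R^{\rm lin}_{\mathsf H}\le\mathcal R^{\rm coef}_{\mathsf H}$.

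**Theorem 2.** *For all $1\le n\le T$,*

$$\mathcal R^{\rm coef}_{\rm U}\asymp\mathcal R^{\rm lin}_{\rm U}\asymp\min\Big\{1,\frac{T}{n^{3/2}}\Big\},\qquad \mathcal R^{\rm coef}_{\rm V}\asymp\mathcal R^{\rm lin}_{\rm V}\asymp\min\Big\{1,\frac{\sqrt T}{n}\Big\}.$$

*When these rates are below one, they are attained by $\lambda=\sqrt n/T$ and $\lambda=nT^{-3/2}$, respectively.*

**Remark 3.** For $n=T$, both rates equal the familiar capacity independent rate $T^{-1/2}$. This gives $E\|f_{z,\lambda}-f_\rho\|_\rho=O(T^{-1/4})$, whereas the best bound in [1] is $O(T^{-1/5})$ under stronger regularity. Our subject is the dependence on $T/n$. The linear lower bounds also cover spectral filtering, early stopping, subsampling and reweighting, as long as these are tuned from the inputs alone.

**Theorem 4.** *For all $1\le n\le T$,*

$$\mathcal R^{\rm all}_{\rm U}\asymp\min\Big\{1,\frac{\sqrt{T\log(eT/n)}}{n}\Big\},$$

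$$c\min\Big\{1,\frac{\log(2+Tn^{-3/2})}{\sqrt n}\Big\}\le\mathcal R^{\rm all}_{\rm V}\le C\min\Big\{1,\frac{\log(2T)}{\sqrt n}\Big\}.$$

*For each fixed $a>3/2$, the last two bounds have the same order on the range $T\ge n^a$.*

**Corollary 5.** *Let $n=n(T)$ and $T\to\infty$. Each worst-case risk tends to zero if and only if $n$ divided by the corresponding entry below tends to infinity.*

| | Algorithm (1.1), or the best linear estimator | The best estimator |
|---|---|---|
| (U) | $T^{2/3}$ | $\sqrt{T\log T}$ |
| (V) | $\sqrt T$ | $\log^2T$ |

**Remark 6.** If $G$ were known, running (1.1) on $G$ alone would give risk $O(n^{-1/2})$. The whole loss is therefore caused by extra observations with correct conditional laws. For example, suppose that $\rho_X^{(t)}$ is known to equal $\rho_X$ for $\lfloor\sqrt T\rfloor$ unspecified indices. Under (V), no linear estimator is uniformly consistent, although the minimax risk has order $T^{-1/4}\log T$.

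## 3. Error Analysis

Conditions (2.1)–(2.3) are assumed in Sections 3.1–3.4. Write

$$\nu=\frac1n\sum_{t\in G}\rho_X^{(t)},\qquad\bar\rho=\frac1T\sum_{t=1}^T\rho_X^{(t)},$$

so that $\nu\le(T/n)\bar\rho$. A measure used as a subscript on a norm indicates its $L^2$ norm.

### 3.1. Estimate for the Measure Error

**Lemma 7.** *There is a function $\tilde g$ with $\|\tilde g\|_\nu\le1$ and*

$$\sup_x\Big|f_\rho(x)-\int K(x,u)\tilde g(u)\,d\nu(u)\Big|\le\frac C{\sqrt n}.\tag{3.1}$$

*Moreover, for all inputs, all $\alpha\in\mathbb R^T$ and $\phi\in\{0,f_\rho\}$,*

$$\|f_\alpha-\phi\|_\rho^2\le2\|f_\alpha-\phi\|_\nu^2+\frac{C(1+\|\alpha\|_1^2)}n.\tag{3.2}$$

*Proof.* Let $d_s=\min\{1,d^s\}$ for $s>0$, and $d_0(u,u')=\mathbf 1\{u\ne u'\}$. After subtraction of a constant, a continuous function that is 1-Lipschitz for $d_s$ has $C^s$ norm at most $2$. Kantorovich–Rubinstein duality [10], or maximal coupling when $s=0$, therefore gives random points $u\sim\rho_X$ and $u'\sim\nu$ with

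$$E\,d_s(u,u')^2\le E\,d_s(u,u')\le2C_1/n.$$

By (2.2), $K$ is $L$-Lipschitz for $d_s$ in each variable. Set $\tilde g(u')=E[g(u)|u']$. The difference in (3.1) equals $E[g(u)(K(x,u)-K(x,u'))]$, and the Cauchy–Schwarz inequality proves (3.1). The function $f_\alpha-\phi$ is $L(1+\|\alpha\|_1)$-Lipschitz for $d_s$. Comparing its values at $u$ and $u'$ proves (3.2). ∎

### 3.2. Regularization Error Estimation

We approximate $f_\rho$ using the relevant centres only.

**Lemma 8.** *Let $1\le b\le\sqrt n$. Put $\beta_t=n^{-1}\tilde g(x_t)\mathbf 1\{|\tilde g(x_t)|\le b\}$ for $t\in G$, and $\beta_t=0$ otherwise. Then:*

*(a) $E\|\beta\|_2^2\le1/n$ and $P(\|\beta\|_2^2>4/n)\le b^2/n$;*

*(b) $E(f_\beta(x)-f_\rho(x))^2\le C/b^2$, both for fixed $x$ and for $x=x_t$, $t\in[T]$;*

*(c) with probability at least $1-1/T$,*

$$\max_t|f_\beta(x_t)-f_\rho(x_t)|\le C\big(1/b+b\sqrt{\log(2T)/n}\,\big).$$

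*Proof.* The variable $n\|\beta\|_2^2$ has mean at most $1$ and variance at most $b^2/n$. Chebyshev's inequality gives (a).

For fixed $x$, let $\xi_j(x)=\beta_jK(x,x_j)-E[\beta_jK(x,x_j)]$, $j\in G$. These variables are independent and centred, with $|\xi_j|\le2b/n$ and $\sum_jE\xi_j(x)^2\le1/n$. By (3.1) and $\int_{|\tilde g|>b}|\tilde g|\,d\nu\le1/b$,

$$\sup_x\Big|f_\beta(x)-f_\rho(x)-\sum_{j\in G}\xi_j(x)\Big|\le C/b.$$

This gives (b) for fixed $x$. For $x=x_t$, set aside the term $j=t$, which is at most $2b/n\le2/b$, and condition on $x_t$. The variance bound again gives (b). Hoeffding's inequality and a union bound over $t$ give (c). ∎

### 3.3. Sample Error Estimation

Let $\lambda\ge1/T$, $\mu=\lambda T^2$, $\eta=T/\mu\le1$ and $\mathbb K=(K(x_i,x_j))_{i,j}$. For $v\in\mathbb R^T$, let $J(v)$ be the minimum of $\|\mathbb K\alpha-v\|_2^2+\mu\|\alpha\|_2^2$. It is attained at

$$\alpha(v)=(\mathbb K^\top\mathbb K+\mu I)^{-1}\mathbb K^\top v.$$

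Put $F_v=f_{\alpha(v)}$, so that $f_{z,\lambda}=F_y$. We use a leave-one-out argument in the style of [11]. Here deleting an observation removes both a row and a column of $\mathbb K$.

**Lemma 9.** *Suppose that each $v_t$ is a square integrable function of $z_t$, and let $\phi\in\{0,f_\rho\}$. Then*

$$nE\|F_v-\phi\|_\rho^2\le C\Big(1+E\sum_{t=1}^T(F_v(x_t)-\phi(x_t))^2+\eta\,EJ(v)\Big).$$

*Proof.* Write $\alpha=\alpha(v)$ and $r=v-\mathbb K\alpha$, so that $\mu\alpha=\mathbb K^\top r$. Fix $t$, and let a subscript "$-$" denote deletion of index $t$. Let $a$ and $a'$ be row $t$ and column $t$ of $\mathbb K$, each without entry $t$. Then

$$\mu\alpha_-=\mathbb K_-^\top r_-+r_ta,\qquad r_-=v_--\mathbb K_-\alpha_--\alpha_ta'.$$

Let $\alpha'$ be the minimizer for $(\mathbb K_-,v_-)$ with the same $\mu$, and let $F^{(t)}$ be the resulting function. Subtracting its normal equation gives

$$\alpha_--\alpha'=(\mathbb K_-^\top\mathbb K_-+\mu I)^{-1}(r_ta-\alpha_t\mathbb K_-^\top a').$$

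Since $\|a\|_2,\|a'\|_2\le\sqrt T$, we get $\|\alpha_--\alpha'\|_2\le\sqrt T\big(|r_t|/\mu+|\alpha_t|/(2\sqrt\mu)\big)$. Therefore

$$\Delta_t:=\|F_v-F^{(t)}\|_\infty\le|\alpha_t|+\sqrt T\|\alpha_--\alpha'\|_2\le\eta|r_t|+\tfrac32\sqrt T|\alpha_t|.$$

By Cauchy–Schwarz, $\Delta_t^2\le4\eta(r_t^2+\mu\alpha_t^2)$, and so $\sum_t\Delta_t^2\le4\eta J(v)$.

The function $F^{(t)}$ is independent of $z_t$. Hence $E\|F^{(t)}-\phi\|^2_{\rho_X^{(t)}}=E(F^{(t)}(x_t)-\phi(x_t))^2$. Applying the triangle inequality on each side gives

$$\big(E\|F_v-\phi\|^2_{\rho_X^{(t)}}\big)^{1/2}\le\big(E(F_v(x_t)-\phi(x_t))^2\big)^{1/2}+2(E\Delta_t^2)^{1/2}.$$

Square and sum over $t\in G$. Then apply (3.2), using $\|\alpha\|_1^2\le T\|\alpha\|_2^2\le\eta J(v)$. ∎

**Proposition 10.** *For $\lambda\ge1/T$,*

$$E\|f_{z,\lambda}-f_\rho\|_\rho^2\le C\lambda\frac{T^2}{n^2}+\begin{cases}C/(\lambda n)&\text{under (U)},\\ C/(\lambda T)&\text{under (V)}.\end{cases}$$

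*Proof.* Write $y=v+\varepsilon$ with $v_t=f_\rho(x_t)$, so that $F_y=F_v+F_\varepsilon$. Lemma 8 with $b=\sqrt n$ gives $EJ(v)\le CT/n+\mu/n\le C\mu/n$. The empirical error of $F_v$ is at most $J(v)$, and $\mu\ge n$. Lemma 9 therefore yields

$$E\|F_v-f_\rho\|_\rho^2\le C\mu/n^2=C\lambda T^2/n^2.$$

Given the inputs, the $\varepsilon_t$ are independent and centred. The value $F_\varepsilon(x)$ is a linear form in $\varepsilon$ whose coefficient vector has squared norm at most $T/(4\mu)$. Under (V), this gives $E\|F_\varepsilon\|_\rho^2\le1/(4\lambda T)$.

Under (U), let $\Pi=\mathbb K(\mathbb K^\top\mathbb K+\mu I)^{-1}\mathbb K^\top$. Since $0\preceq\Pi\preceq I$, we have $(\Pi^2)_{tt}\le\Pi_{tt}\le\eta$. Thus

$$E\sum_tF_\varepsilon(x_t)^2=E\|\Pi\varepsilon\|_2^2\le\eta T,\qquad EJ(\varepsilon)\le E\|\varepsilon\|_2^2\le T.$$

Lemma 9 with $\phi=0$ gives $E\|F_\varepsilon\|_\rho^2\le C/n+C/(\lambda n)$. Finally, $1/n\le\mu/n^2$. ∎

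### 3.4. Estimates for Two Nonlinear Algorithms

Under (U), it suffices to truncate the outputs and change the norm on the coefficients. The use of a logarithmic conjugate exponent is familiar from [12].

**Proposition 11.** *Assume (U). Let $p=2\log(eT/n)$ and $1/p+1/p'=1$, and suppose that $\sqrt{Tp}\le n$. Let $\bar y_t$ be the projection of $y_t$ onto $[-\sqrt{T/p},\sqrt{T/p}]$. Let $\hat\alpha$ minimize $\sum_t(f_\alpha(x_t)-\bar y_t)^2$ over $\Lambda=\{\alpha:\|\alpha\|_{p'}\le2n^{-1/p}\}$. Then*

$$E\|f_{\hat\alpha}-f_\rho\|_\rho^2\le C\sqrt{Tp}/n.$$

*Proof.* We have $2\le p\le T$. For $\alpha\in\Lambda$,

$$\|\alpha\|_1\le T^{1/p}\|\alpha\|_{p'}\le2(T/n)^{1/p}\le4.$$

Define

$$M_{ij}=\frac1T\sum_tK(x_t,x_i)K(x_t,x_j)-\int K(x,x_i)K(x,x_j)\,d\bar\rho(x),$$

$$\zeta_j=\frac1T\sum_t\bar y_tK(x_t,x_j)-\int f_\rho(x)K(x,x_j)\,d\bar\rho(x).$$

For independent centred variables with $|W_t|\le a$, Bernstein's inequality gives

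$$\Big\|\sum_t W_t\Big\|_{L^p}\le C\Big(\big(p\sum_t EW_t^2\big)^{1/2}+pa\Big).$$

Apply it conditionally on the centres that occur in $M_{ij}$ or $\zeta_j$. The at most two terms indexed by these centres contribute $O(T^{-1/2})$. Truncation contributes a bias of at most $\max_t E|y_t-\bar y_t|\le\sqrt{p/T}$. We obtain

$$\|M_{ij}\|_{L^p}+\|\zeta_j\|_{L^p}\le C\sqrt{p/T}.$$

By Hölder's inequality,

$$Z:=\sup_{\alpha\in\Lambda}|\alpha^\top M\alpha-2\alpha^\top\zeta|\le16\Big(\frac1{T^2}\sum_{i,j}|M_{ij}|^p\Big)^{1/p}+8\Big(\frac1T\sum_j|\zeta_j|^p\Big)^{1/p}.$$

Jensen's inequality now gives $EZ\le C\sqrt{p/T}$.

Up to a term independent of $\alpha$, the quantity $\alpha^\top M\alpha-2\alpha^\top\zeta$ equals

$$\frac1T\sum_t(f_\alpha(x_t)-\bar y_t)^2-\|f_\alpha-f_\rho\|_{\bar\rho}^2.$$

Take $\beta$ from Lemma 8 with $b=T^{1/4}\le\sqrt n$. If $\|\beta\|_2^2\le4/n$, then $\beta\in\Lambda$, because $\beta$ has at most $n$ nonzero entries. On this event,

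$$\|f_{\hat\alpha}-f_\rho\|_\nu^2\le\frac Tn\big(2Z+\|f_\beta-f_\rho\|_{\bar\rho}^2\big).$$

The complementary event has probability at most $\sqrt T/n$, and the squared error never exceeds $25$. Lemma 8(b) and (3.2) complete the proof. ∎

Under (V), we select among sparse kernel expansions by pairwise tests. The selection rule is Birgé's [13], and the influence function is of Catoni's type [14]. As in disagreement-based regression [15], each test ignores the points where its two candidates nearly agree. This keeps small errors from accumulating over all $T$ points.

**Proposition 12.** *Under (V), there is an estimator $\hat f$ of the form $f_\alpha$ with*

$$E\|\hat f-f_\rho\|_\rho^2\le C\log(2T)/\sqrt n.$$

*Proof. Step 1: candidates.* Let $m=\lceil\sqrt n\rceil$. Consider the $(3T)^m$ indexed candidates

$$f=\frac2m\sum_{i=1}^m\varsigma_iK(\cdot,x_{j_i}),\qquad j_i\in[T],\quad\varsigma_i\in\{-1,0,1\}.$$

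Put $\Gamma=\log(T(3T)^m)\le C\sqrt n\log(2T)$.

Apply Lemma 8 with $b=n^{1/4}$. Outside an event of probability at most $2/\sqrt n$, determined by the inputs, we have $\|\beta\|_1\le2$ and the bound in part (c). Following Maurey [16], draw $m$ independent pairs $(j_i,\varsigma_i)$. Each equals $(j,\operatorname{sign}\beta_j)$ with probability $|\beta_j|/2$, and has $\varsigma_i=0$ with the remaining probability. The resulting random candidate has mean $f_\beta$. By Hoeffding's inequality and a union bound, some candidate $f^\circ$ satisfies

$$\max_t|f^\circ(x_t)-f_\rho(x_t)|\le\tau:=C_2n^{-1/4}\sqrt{\log(2T)},$$

where $C_2$ depends only on $C_1$ and $L$.

*Step 2: selection.* Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2)$. This function is odd and satisfies $e^{\psi(u)}\le1+u+u^2$. For candidates $f,f'$, put

$$e_t=(f-f')(x_t)\,\mathbf 1\{|f-f'|(x_t)>4\tau\},\qquad D(f,f')=\sum_te_t^2,$$

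$$\Psi(f,f')=\sum_t\psi\Big(\frac{e_t}{72}\Big(y_t-\frac{f(x_t)+f'(x_t)}2\Big)\Big).$$

Let $\hat f$ be a candidate minimizing

$$Q(f)=\max\{D(f',f):\Psi(f',f)\ge0\}.$$

Condition on inputs for which $f^\circ$ exists, and take $f'=f^\circ$. The variable $e_t(y_t-(f+f^\circ)(x_t)/2)$ has mean at most $\tau|e_t|-e_t^2/2\le-e_t^2/4$. Its second moment is at most $9e_t^2$. Hence

$$E\,e^{\Psi(f,f^\circ)}\le e^{-D(f,f^\circ)/576}.$$

By Markov's inequality and a union bound, with probability at least $1-1/T$ every candidate satisfies $\Psi(f,f^\circ)\le\Gamma-D(f,f^\circ)/576$. On this event, $Q(\hat f)\le Q(f^\circ)\le576\Gamma$.

Since $\Psi$ is antisymmetric, one of $\Psi(\hat f,f^\circ)$ and $\Psi(f^\circ,\hat f)$ is nonnegative. Thus $D(\hat f,f^\circ)\le576\Gamma$, and

$$\sum_{t\in G}(\hat f(x_t)-f_\rho(x_t))^2\le2(16n\tau^2+576\Gamma)+2n\tau^2\le C\sqrt n\log(2T).\tag{3.3}$$

*Step 3: generalization.* Fix the index of a candidate $f$. Put $I=\{j_1,\dots,j_m\}$ and $\varphi=(f-f_\rho)^2/9\in[0,1]$, and condition on $(x_j)_{j\in I}$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

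$$E\exp\sum_{t\in G\setminus I}\Big(\frac12\int\varphi\,d\rho_X^{(t)}-\varphi(x_t)\Big)\le1.$$

So with probability at least $1-1/T$, all candidates satisfy

$$n\int\varphi\,d\nu\le m+2\sum_{t\in G}\varphi(x_t)+2\Gamma.$$

Combine this with (3.3) and (3.2). The exceptional events have total probability at most $4/\sqrt n$, and the squared error never exceeds $9$. ∎

### 3.5. Lower Bounds

Put $q=\min\{1,64n/T\}$, so that $n\le qT\le64n$. We first reduce to an i.i.d. problem.

A *mixture experiment* consists of a finite set $X_0$, a kernel bounded by one, and a parameter $\epsilon$ drawn uniformly from a finite set. For each $\epsilon$ there are a *relevant* and an *irrelevant* law on $X_0\times\mathbb R$, with marginals $\pi_\epsilon$ and $\pi'_\epsilon$. Both satisfy $\mathsf H$. Their conditional laws may differ, but they have the same mean $f_\epsilon$, which satisfies (2.3) for $\pi_\epsilon$. Each of the $T$ observations is independently relevant with probability $q$, and its type is hidden. The test point is $x_0\sim\pi_\epsilon$.

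**Lemma 13.** *Suppose that every randomized estimator in a mixture experiment satisfies*

$$P(|\hat f(x_0)-f_\epsilon(x_0)|\ge\delta)\ge1/16.$$

*Then $\mathcal R^{\rm all}_{\mathsf H}\ge\delta^2/32$. If the assumption holds for randomized linear estimators, then $\mathcal R^{\rm lin}_{\mathsf H}\ge\delta^2/32$.*

*Proof.* Give $X=X_0\times[N]\times\{0,1\}$ the discrete metric, and let the kernel act through the first coordinate. Then (2.2) holds. Draw $\omega$ uniformly from $\{0,1\}^N$. Place each relevant input $x$, and the test point, at $(x,i,\omega_i)$. Place each irrelevant input at $(x,i,1-\omega_i)$. Each time, $i$ is a fresh uniform element of $[N]$.

The two types occupy disjoint halves of $X$, so their conditional laws combine into a single $\rho(\cdot|x)$. Given $\epsilon$, $\omega$ and the types, we obtain an admissible problem whenever at least $n$ indices are relevant. The left side of (2.1) is then zero. By Chernoff's bound, there are fewer than $n$ relevant indices with probability at most $e^{-8}$.

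An estimator on $X$ yields a randomized estimator on $X_0$ by attaching independent uniform tags from $[N]\times\{0,1\}$ to all $T+1$ points. This preserves linearity. When the $T+1$ values of $i$ are distinct, the true bits are also uniform and independent of everything else. The two error probabilities thus differ by at most $(T+1)^2/N$.

For large $N$, with probability at least $1/32$ the problem is admissible and the error is at least $\delta$. Some admissible problem therefore has risk at least $\delta^2/32$. ∎

Our three experiments have a common form. The set $X_0$ consists of *sites* $\mathcal S$, *centres* $\mathcal C$ and one further point $o$. The kernel is symmetric and vanishes except between a site and a centre. The function $g$ is supported on $\mathcal C$, so $f_\epsilon$ vanishes off $\mathcal S$, and there we set $y=0$. Writing $\mathrm{Un}$ for the uniform law, take

$$\pi_\epsilon=\tfrac12\mathrm{Un}(\mathcal S_\epsilon)+\tfrac12\mathrm{Un}(\mathcal C_\epsilon),\qquad P_X=\kappa\,\mathrm{Un}(\mathcal S)+\tfrac12\mathrm{Un}(\mathcal C)+(\tfrac12-\kappa)\delta_o,$$

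where the subsets $\mathcal S_\epsilon\subset\mathcal S$ and $\mathcal C_\epsilon\subset\mathcal C$ satisfy

$$|\mathcal C_\epsilon|\ge q|\mathcal C|,\qquad\frac{q|\mathcal S|}{2|\mathcal S_\epsilon|}\le\kappa\le\frac12.\tag{3.4}$$

Then $P_X\ge q\pi_\epsilon$, and we set $\pi'_\epsilon=(P_X-q\pi_\epsilon)/(1-q)$. If $q=1$, no irrelevant law is needed. The inputs are i.i.d. with law $P_X$ and are independent of $\epsilon$.

In the next two propositions $\mathcal S_\epsilon=\mathcal S$, and we use the following conventions.

- Under (V), take $\kappa=q/2$ and give both types the same conditional laws.
- Under (U), assume $q\le1/2$ and take $\kappa=q$. An observation at a site is then relevant with probability $1/2$, and $\pi'_\epsilon(\mathcal S)\le q$.

If $q>1/2$, then $T<128n$, and each claimed bound under (U) follows from the one under (V).

The first construction hides one useful centre among many. It rests on the classical weakness of linear estimators for sparse signals [17].

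**Proposition 14.** *We have $\mathcal R^{\rm lin}_{\rm U}\ge c\min\{1,Tn^{-3/2}\}$ and $\mathcal R^{\rm lin}_{\rm V}\ge c\min\{1,\sqrt T/n\}$.*

*Proof.* Let $\sigma^2=1/(2q)$ under (U) and $\sigma^2=1/2$ under (V), so that $1/2\le\sigma^2\le T$. Put $m=\lceil\sqrt T/\sigma\rceil$ and $l=\lceil qm\rceil$. Take

$$\mathcal S=\{\pm1\}^m,\qquad\mathcal C=\mathbb Z_m,\qquad K(a,j)=a_j.$$

For $\epsilon\in\mathbb Z_m$, let $\mathcal C_\epsilon=\{\epsilon,\dots,\epsilon+l-1\}$ and $g=\sqrt{2l}\,\mathbf 1_{\{\epsilon\}}$. Then $f_\epsilon(a)=\theta a_\epsilon$ with $\theta=(2l)^{-1/2}$.

At sites, add $N(0,\sigma^2)$ noise to all outputs under (V), and only to irrelevant outputs under (U). The hypotheses hold because $\theta^2+\sigma^2\le1$ in the first case and $q(\theta^2+\sigma^2)\le1$ in the second.

Let $A$ be the matrix whose rows are the observed sites. The expected number of rows is at most $64n$. An $N\times m$ matrix of independent signs has expected squared operator norm at most $C(N+m)$ [18, Theorem 4.4.5]. So for an absolute constant $C_3$, with probability at least $1/4$ the point $x_0$ is a site and $\|A\|^2\le C_3(n+m)$.

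Condition on such inputs, on $x_0$ and on the estimator's randomness. The parameter $\epsilon$ is still uniform. If $w$ is the vector of weights at the observed sites, then

$$\hat f(x_0)=\theta(A^\top w)_\epsilon+\xi,$$

where $\xi$ is symmetric and independent of $\epsilon$. There are two cases.

If $\|A^\top w\|_2^2\le m/8$, then $|(A^\top w)_\epsilon|\le1/2$ for at least half of the values of $\epsilon$. Since $|f_\epsilon(x_0)|=\theta$ and $\xi$ is symmetric, the error is at least $\theta/2$ with probability at least $1/4$.

Otherwise, $\|w\|_2^2\ge m/(8C_3(n+m))$. With probability at least $1/2$, the noisy observations carry at least half of $\|w\|_2^2$. Given such types, $\xi$ is Gaussian with variance at least $\sigma^2\|w\|_2^2/2$. A Gaussian variable is at least half a standard deviation from any given number with probability at least $1/2$. So the squared error is at least $\sigma^2\|w\|_2^2/8$ with probability at least $1/4$.

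Lemma 13 therefore applies with

$$\delta^2=c\min\Big\{\frac1l,\frac{\sigma^2m}{n+m}\Big\}\ge c'\min\Big\{1,\frac{\sigma\sqrt T}n\Big\}.$$

Here we used $\sqrt T/\sigma\le m\le2\sqrt T/\sigma$ and $q\le64n/T$. Substituting the two values of $\sigma$ proves the claims. ∎

For arbitrary estimators we need two elementary facts.

- **(F1)** Suppose that two equally likely hypotheses assign the values $\pm\theta$ to a quantity, and that their sample laws are within total variation distance $1/2$. Then every estimate errs by at least $\theta$ with probability at least $1/4$ [19, Chapter 2].
- **(F2)** Let $l$ be odd, and condition $l$ independent signs on their sum $S$ being positive. Each sign then has mean $E|S|/l\ge1/(2\sqrt l)$. Indeed, $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge\sqrt{l/3}$.

**Proposition 15.** *We have*

$$\mathcal R^{\rm all}_{\rm U}\ge c\min\Big\{1,\frac{\sqrt{T\log(eT/n)}}n\Big\},\qquad\mathcal R^{\rm all}_{\rm V}\ge c\min\Big\{1,\sqrt{\frac{\log(eT/n)}n}\Big\}.$$

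*Proof.* Let $k=1+\lfloor\log_2(1/q)\rfloor\ge c\log(eT/n)$. Let $l$ be the least odd integer that is at least $q\sqrt{T/k}$ under (U), or at least $\sqrt{qT/k}$ under (V). Take

$$\mathcal S=[k]\times[l],\qquad\mathcal C=\{\pm1\}^{\mathcal S},\qquad K(a,w)=w_a.$$

For $\epsilon\in\{\pm1\}^{\mathcal S}$, let $\mathcal C_\epsilon$ consist of those $w$ for which the $k$ sums $\sum_j\epsilon_{ij}w_{ij}$ all have the same sign. Its density in $\mathcal C$ is $2^{1-k}\ge q$. Let $g$ be this common sign times a constant. By (F2), a constant in $(0,1]$ gives

$$f_\epsilon(a)=\theta\epsilon_a,\qquad\theta=1/(4\sqrt l).$$

Under (V), the output at $a$ is $\epsilon_a/\theta$ with probability $\theta^2$, and zero otherwise. Its second moment is one. Flipping $\epsilon_a$ changes the sample law in total variation by at most

$$T\frac q{2kl}\theta^2\le\frac1{32}.$$

Under (U), let $\gamma=8q\theta^2\le1/4$. A relevant output at $a$ equals $\theta\epsilon_a$. An irrelevant one equals $-\theta\epsilon_a$ with probability $1-\gamma$, and $(2/\gamma-1)\theta\epsilon_a$ with probability $\gamma$. Its mean is $\theta\epsilon_a$, and its second moment is at most $4\theta^2/\gamma=1/(2q)$. Since $\pi'_\epsilon(\mathcal S)\le q$, hypothesis (U) holds.

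For either value of $\epsilon_a$, the observed law at $a$ then puts mass at least $(1-\gamma)/2$ on each of $\pm\theta$. Flipping $\epsilon_a$ thus changes the sample law by at most

$$T\frac q{kl}\gamma=\frac{Tq^2}{2kl^2}\le\frac12.$$

In both cases, apply (F1) conditionally on $x_0=a$ and on the other coordinates of $\epsilon$. Since $x_0$ is a site with probability $1/2$, Lemma 13 applies with $\delta^2=1/(16l)$. The choice of $l$ gives the two bounds. ∎

The last construction gains a second factor of $\sqrt{\log T}$. The test marginal selects a hidden submatrix of sites, and the same marginal, acting on the centres, produces a regression function supported there. The second moment calculation is of the kind used for submatrix detection in [20].

**Proposition 16.** *If $k=\lfloor\log_8(T/(640n^{3/2}))\rfloor\ge1$, then $\mathcal R^{\rm all}_{\rm V}\ge c\min\{1,k/\sqrt n\}$.*

*Proof.* Here $q=64n/T\le8^{-k}$. Let $l$ be the least odd integer that is at least $8\sqrt n/k$, and put $W=kl2^k$. Define rows $\mathcal A=[k]\times[k]$ and columns $\mathcal B=[k]\times[l]\times[W]$. Take

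$$\mathcal S=\mathcal A\times\mathcal B,\qquad\mathcal C=\{\pm1\}^{\mathcal A}\times\{\pm1\}^{\mathcal B},\qquad K((a,b),(v,w))=v_aw_b.$$

The parameter is $\epsilon=(A,B,\varsigma)$. The set $A$ contains one row from each $\{i\}\times[k]$, the set $B$ contains one column from each $\{(i,j)\}\times[W]$, and $\varsigma=\pm1$. Let $\mathcal S_\epsilon=A\times B$. Let $\mathcal C_\epsilon$ consist of those $(v,w)$ for which

- $v=1$ on $A$, and
- for every $i\in[k]$, the sum of $w$ over the $l$ columns of $B$ with first coordinate $i$ is positive.

The density of $\mathcal C_\epsilon$ is $4^{-k}\ge q$. Also,

$$|\mathcal S|/|\mathcal S_\epsilon|=kW\le(8k\sqrt n+2k^2)2^k\le10\sqrt n\,8^k\le1/q.$$

So (3.4) holds with $\kappa=qkW/2$, and each site has $P_X$-mass $q/(2k^2l)$.

Under $\mathrm{Un}(\mathcal C_\epsilon)$, the vectors $v$ and $w$ are independent, and their coordinates outside $A$ and $B$ have mean zero. By (F2), a constant $g$ on $\mathcal C$ of absolute value at most one gives

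$$f_\epsilon=\varsigma\theta\,\mathbf 1_{A\times B},\qquad\theta=1/(4\sqrt l).$$

At sites, let $y\in\{\pm1\}$ have mean $f_\epsilon$ for both types. Then (V) holds.

Condition on $x_0=(a,b)$. The sign $\varsigma$ remains uniform, and $A,B$ are uniform subject to $a\in A$ and $b\in B$. Let $P_\pm$ be the sample law given also $\varsigma=\pm1$. Let $P_0$ be the sample law with $f_\epsilon$ replaced by zero. The likelihood ratio of one observation is $1+yf_\epsilon(x)$. For two independent parameters $\epsilon,\epsilon'$ from the conditional law,

$$1+\chi^2(P_\pm,P_0)=E\Big(1+\int f_\epsilon f_{\epsilon'}\,dP_X\Big)^T\le Ee^{\gamma IJ},\qquad\gamma=\frac{qT}{32k^2l^2}\le\frac1{32}.$$

Here $I=|A\cap A'|$ and $J=|B\cap B'|$ are independent, with

$$I-1\sim\mathrm{Bin}(k-1,1/k),\qquad J-1\sim\mathrm{Bin}(kl-1,1/W).$$

Since $IJ\le I+k(J-1)$,

$$Ee^{\gamma IJ}\le\exp\big(\gamma+(e^\gamma-1)+2^{-k}(e^{\gamma k}-1)\big)\le e^{5\gamma}<\frac54.$$

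The middle step uses $e^\gamma-1\le2\gamma$ and the convexity bound $e^{\gamma k}-1\le\gamma(2^k-1)/\log2$.

Total variation distance is at most $\frac12\sqrt{\chi^2}$. Each of $P_\pm$ is therefore within $1/4$ of $P_0$, so they are within $1/2$ of each other. By (F1), Lemma 13 applies with $\delta^2=1/(16l)\ge c\min\{1,k/\sqrt n\}$. ∎

We can now prove the main results.

**Proof of Theorem 2.** The lower bounds are Proposition 14. When the stated rate is below one, the stated $\lambda$ is at least $1/T$, and Proposition 10 gives the upper bound. Otherwise take $\lambda=1$. Comparison with $\alpha=0$ in (1.1) gives

$$E\|f_{z,1}\|_\infty^2\le TE\|\alpha_z\|_2^2\le1,$$

so the risk is at most $4$. ∎

**Proof of Theorem 4.** The upper bounds follow from Propositions 11 and 12, together with the zero estimator, whose risk is at most one. The lower bound under (U) is Proposition 15. Under (V), use Proposition 16 when $T\ge5120n^{3/2}$, where $k\ge c\log(2+Tn^{-3/2})$. For smaller $T$ this logarithm is bounded, and Proposition 15 suffices. ∎

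**Proof of Corollary 5.** The first column follows from Theorem 2. Under (U), $\sqrt{T\log(eT/n)}/n\to0$ is equivalent to $n/\sqrt{T\log T}\to\infty$, as one sees by treating $n\le T^{3/4}$ and $n>T^{3/4}$ separately. Under (V), sufficiency follows from the upper bound in Theorem 4. If $n=O(\log^2T)$ along a subsequence, then $\log(2+Tn^{-3/2})\sim\log T$ along it, and the lower bound stays away from zero. ∎

## 4. Discussion

We have found how sparse a convergent subsequence of marginals may be, both for coefficient regularization and for arbitrary estimators. The results lead to the following observations.

- With $B=T/n$, the bias in Proposition 10 is $\lambda B^2$, compared with $\lambda B$ for a fixed RKHS [8]. One factor comes from the change of norm. The other appears because $f_\rho$ must be built from $n$ of the $T$ centres. For a Mercer kernel, (2.3) places $f_\rho$ in the unit ball of the fixed space $\mathcal H_K$, whatever $\rho_X$ is. The kernels in our lower bounds are symmetric and indefinite.
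- Replacing the moment hypothesis by the unbounded hypothesis, as in [1], costs nothing in the rate when $n=T$, but it moves both consistency thresholds. The thresholds $\sqrt T$ and $\log^2T$ are unchanged under the moment hypothesis, since their lower bounds use Gaussian or bounded outputs.
- The results have four limits. The order of $\mathcal R^{\rm all}_{\rm V}$ is determined only up to a logarithmic factor when $T\le n^{3/2+o(1)}$, though this does not affect Corollary 5. The rates are worst-case over kernels, and the extremal kernels depend on $n$ and $T$. Sharpness is proved for the regularity (2.3) only. Finally, the estimator of Proposition 12 is not computationally efficient.
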